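# Weighting Sources from Few Unlabeled Points: an Exponential Statistical–Computational Gap in Multi-Source Domain Adaptation for Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source domain adaptation uses unlabeled target data to decide how much weight each source deserves. We determine how much of this data is needed. In squared-loss regression with $K$ known sources and $d$ features, estimating the hypothesis-discrepancy takes $\Omega(d)$ target points. We show that $O(\ln K\ln d/\gamma^4)$ points suffice to find weights whose discrepancy is at most three times the optimum plus $\gamma$. This number is optimal up to a factor $\ln(\ln(Kd)/\gamma)$, and the factor three cannot be lowered. Our main result is that efficient algorithms cannot obtain this saving. Under the planted clique conjecture, polynomial-time learners need order $d$ unlabeled points to avoid negative transfer on problems where polylogarithmically many suffice. For statistical query learners we prove such a gap unconditionally, at constant accuracy, with a target that is exactly a mixture of the sources.

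## 1 Introduction

A learner with many labeled sources and an unlabeled target must find out which sources to trust. Unrelated sources cause negative transfer, and the target sample is the only evidence against them. This sample is often the scarce resource: a new user or sensor brings a few observations, while the sources have been recorded for years.

Richard et al. [26] proposed to choose the weights in regression by minimizing the hypothesis-discrepancy between the target and a mixture of the sources. They named the difficulty of estimating this quantity as its main limitation. Their finite-sample bound, like those of [23] and [12], contains a Rademacher term for the target sample. With $d$ whitened features, such a term is small only when the sample has size at least of order $d$. Covering the simplex of weights replaces $d$ by the number $K$ of sources. Both numbers can be large, and these bounds do not say whether so much data is necessary.

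We make two contributions. The first is statistical. For any hypothesis class, the amount of unlabeled data needed is governed by how many *sources* the class can shatter. For regression with a linear last layer the answer is about $\ln K\ln d$, exponentially less than $\min(K,d)$.

The second contribution is computational. When the target distribution is known, choosing the weights is a convex problem. Even so, we show that efficient learners need nearly $d$ unlabeled points, under the planted clique conjecture in general and unconditionally in the statistical query model. Minimizing the empirical discrepancy is therefore essentially optimal among efficient methods, and in the worst case almost all the target data it uses serves to save computation. These lower bounds concern the target risk of arbitrary predictors, so they also cover methods that use neither weights nor discrepancies.

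## 2 Unlabeled Sample Complexity of Source Weighting with Hypothesis-Discrepancy

**Setting.** There are $K\ge2$ sources, with marginals $p_k$ and labelling functions $f_k$, and a target $(p_t,f_t)$. For a loss $L\ge 0$ we write $\epsilon_k(h,h')=\mathbb E_{x\sim p_k}L(h(x),h'(x))$, and likewise $\epsilon_t$. For $\alpha$ in the simplex $\Delta$, put $p_\alpha=\sum_k\alpha_kp_k$ and $\epsilon_\alpha=\sum_k\alpha_k\epsilon_k$. The hypothesis-discrepancy [26] of a class $\mathcal H$ at an *anchor* $h$ is

$$HDisc(P,Q;h)=\sup_{h'\in\mathcal H}\big|\mathbb E_PL(h,h')-\mathbb E_QL(h,h')\big| .$$

We set $D_h(\alpha)=HDisc(p_t,p_\alpha;h)$ and $D_h^*=\min_\alpha D_h(\alpha)$. We assume that $\mathbb E\,L(h,h')^2\le\sigma^2$ for all $h'\in\mathcal H$ in every domain.

**Objective.** The learner knows the sources and their labels, and sees $n$ independent unlabeled points from $p_t$. We call weights $\hat\alpha$ *$\gamma$-good* if

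$$D_h(\hat\alpha)\le 3D_h^*+\gamma .$$

We look for the smallest $n$ that yields good weights, and through them a small target risk. Proposition 2 explains the factor 3. The letters $C,c$ denote positive absolute constants.

### 2.1 Witness sets

In [26] the adversary $h'$ is trained to separate the target sample from the sources, so it can overfit that sample. We only ask it to separate mixtures of sources from each other.

**Definition 1.** A finite nonempty set $W\subset\mathcal H$ is a *$\gamma$-witness set* if, for all $\alpha,\beta\in\Delta$,

$$HDisc(p_\alpha,p_\beta;h)\le\max_{h'\in W}|\epsilon_\alpha(h,h')-\epsilon_\beta(h,h')|+\gamma .$$

Such a set depends only on the sources. For $h'\in W$, let $\hat\epsilon_t(h,h')$ be the median-of-means estimate of $\epsilon_t(h,h')$, and put

$$\hat D(\alpha)=\max_{h'\in W}|\hat\epsilon_t(h,h')-\epsilon_\alpha(h,h')| .$$

The next statement adapts the minimum distance method of [32].

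**Proposition 1.** Let $W$ be a $\gamma$-witness set and $n\ge\lceil4\sigma^2/\gamma^2\rceil\lceil8\ln(|W|/\delta)\rceil$. With probability at least $1-\delta$, for all $\alpha\in\Delta$,

$$\hat D(\alpha)-\gamma\le D_h(\alpha)\le\hat D(\alpha)+2D_h^*+2\gamma. \tag{1}$$

In particular, a minimizer of $\hat D$ is $3\gamma$-good.

*Proof.* In Appendix A. □

Since (1) is uniform in $\alpha$, one can add any known term to the objective at the same cost $2D_h^*+3\gamma$. This includes the weighted source risk and the penalty $\lambda\|\alpha\|_2$ used in [26].

**Definition 2.** A set $S$ of sources is *$\gamma$-shattered* if there are levels $(r_k)_{k\in S}$ such that, for all signs $(s_k)_{k\in S}$, some $h'\in\mathcal H$ has $s_k(\epsilon_k(h,h')-r_k)\ge\gamma$ for every $k\in S$. We write $\mathrm{fat}(\gamma)$ for the largest size of such a set.

**Theorem 1.** Fix the class, the loss, the anchor and the sources, with $\sigma=1$ and $\gamma\in(0,1)$. Let $n(\gamma)$ be the least sample size with which some rule finds $\gamma$-good weights with probability at least $9/10$ for every target. Then

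$$\frac{\mathrm{fat}(3\gamma)-1}{4}\le n(\gamma)\le C\,\frac{(1+\mathrm{fat}(c\gamma))\ln^2(2K/\gamma)}{\gamma^2}.$$

*Proof.* In Appendix A. □

The number of *points* that $\mathcal H$ can shatter does not appear. We now show that in regression this makes an exponential difference.

### 2.2 Bounds for regression

From here on, $x\in\mathbb R^d$ with $d\ge2$ is the output of a fixed feature extractor, $L$ is the squared loss, and $\mathcal H=\{x\mapsto\langle w,x\rangle:\|w\|\le1\}$. All marginals are *regular*, meaning that

$$\mathbb E\langle u,x\rangle^4\le36\quad\text{for every unit vector }u .$$

The value 36 is only a convenience. The condition allows whitened features, for which $\|x\|^2$ is of order $d$.

Let $M_k$, $M_\alpha$ and $M_t$ be the second-moment matrices. For the anchor $0$ we drop the subscript, so $D(\alpha)=\|M_t-M_\alpha\|$ in operator norm. All anchors $h=\langle w,\cdot\rangle\in\mathcal H$ are equivalent up to constants:

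$$\tfrac12D(\alpha)\le D_h(\alpha)\le4D(\alpha). \tag{2}$$

The upper bound holds because $\|w-w'\|\le2$. The lower bound follows from the identity $2Q(v)=Q(w-v)+Q(w+v)-2Q(w)$ for the quadratic form $Q$ of $M_t-M_\alpha$.

**Theorem 2.** Let $h\in\mathcal H$ and $\gamma,\delta\in(0,1/2)$. Algorithm 1 below returns $\gamma$-good weights with probability at least $1-\delta$ as soon as

$$n\ge C\left(\frac{\ln K\,\ln d}{\gamma^4}+\frac{\ln(1/\delta)}{\gamma^2}\right).$$

It runs in time $K^{O(\ln d/\gamma^2)}\,\mathrm{poly}(n)$.

*Proof.* In outline, every $M_\alpha$ is close to an average of $O(\ln d/\gamma^2)$ source matrices, and one adversary for each pair of such averages gives a witness set. Appendix B has the details. □

To pass to the target risk, define

$$R_\alpha(h)=\sum_k\alpha_k\epsilon_k(h,f_k),\qquad \eta_\alpha=\min_{h_0\in\mathcal H}\,[R_\alpha(h_0)+\epsilon_t(h_0,f_t)] .$$

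The minimizer $h_\alpha$ of $R_\alpha$ over $\mathcal H$ satisfies a squared-loss version of the bound of [26], proved in Appendix B:

$$\epsilon_t(h_\alpha,f_t)\le8\eta_\alpha+8D(\alpha). \tag{3}$$

Discrepancy minimization ignores $\eta_\alpha$, which cannot be observed. The next definition states the premise that justifies doing so.

**Definition 3.** Let $\gamma\le1/100$. A problem is *$\gamma$-adaptable* if $D^*\le\gamma/4$ and every $\alpha$ with $D(\alpha)\le\gamma$ has $\eta_\alpha\le1/100$. A learner *succeeds* if, on every $\gamma$-adaptable problem, it returns a function $\hat h$ with $\epsilon_t(\hat h,f_t)\le1/5$ with probability at least $9/10$. The function $\hat h$ need not belong to $\mathcal H$.

Apply Theorem 2 with anchor $0$ and accuracy $\gamma/4$. This gives $D(\hat\alpha)\le\gamma$, and (3) bounds the target risk of $h_{\hat\alpha}$ by $0.16$.

**Corollary 1.** Some learner succeeds with $n=O(\ln K\ln d/\gamma^4)$.

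Both the product of logarithms and the fourth power are needed.

**Theorem 3.** Let $\gamma\le1/1600$ and $\Lambda=\ln(Kd)/\gamma$, and assume $\min(K,d)\ge\Lambda^9$. Every successful learner has

$$n\ge c\,\frac{\ln K\,\ln d}{\gamma^4\ln\Lambda}.$$

This holds even if the labeled target is promised to be exactly a mixture of the labeled sources.

*Proof.* We use two groups of sources with opposite labels, and a target that is a mixture of one group. The feature space is a tensor product of about $\ln d/\ln\Lambda$ factors. Each factor hides about $\ln K/\gamma^2$ bits, and a target point reveals about $\gamma^2$ bits. The full argument is in Appendices C and D. □

**Proposition 2.** Let $a\in(0,2]$, $K=\lceil8/a\rceil$ and $d\ge K$. A rule that achieves $D(\hat\alpha)\le(3-a)D^*+a/8$ with probability at least $9/10$ on every regression problem needs $n>\lfloor d/K\rfloor/2$.

*Proof.* In Appendix D. □

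So the sample size jumps from logarithmic to linear in $d$ when the factor drops below 3. It also follows that estimating $D$ uniformly to a small constant accuracy takes $\Omega(d)$ points.

## 3 Algorithms and Their Computational Limits

### 3.1 Two ways to choose the weights

Let $\Delta_s$ be the set of weight vectors whose entries are multiples of $1/s$.

**Algorithm 1** Source weighting with precomputed adversaries

1. Set $s=\lceil C\ln(2d)/\gamma^2\rceil$.
2. For each pair $\alpha,\beta\in\Delta_s$, add to $W$ a hypothesis that attains $HDisc(p_\alpha,p_\beta;h)$ within $\gamma/15$.
3. Compute $\hat\epsilon_t(h,h')$ on the target sample for each $h'\in W$.
4. Return a minimizer of $\hat D$ over $\Delta$, found by linear programming.

The algorithm sees the sources only through the matrices $M_k$. Errors of size $\gamma$ in these matrices add $O(\gamma)$ to its guarantee. Its weakness is the quasi-polynomial size of $W$. The usual approach, which estimates $M_t$ itself, is fast but uses many points.

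**Proposition 3.** With $n=O(d\ln d/\gamma^2)$, a polynomial-time algorithm finds $\hat\alpha$ with $D(\hat\alpha)\le D^*+\gamma/2$ with probability at least $9/10$. Hence a polynomial-time learner succeeds with this many points.

*Proof.* In Appendix B. □

Sometimes both advantages can be had. If the $M_k$ commute, a common eigenbasis is a witness set for the anchor $0$, so $O(\ln d/\gamma^2)$ points and polynomial time suffice. The next two theorems show that this fails in general.

### 3.2 Polynomial-time learners

We use the following standard assumption; see [7] and [9].

**Planted clique conjecture.** Let $k=o(\sqrt N)$. For every randomized polynomial-time test, the difference between its acceptance probabilities on $G(N,1/2)$ and on $G(N,1/2)$ with a uniformly planted $k$-clique tends to zero.

A polynomial-time learner must return a predictor that can be evaluated in polynomial time. As is customary in such reductions, we allow real arithmetic and Gaussian sampling.

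**Theorem 4.** Assume the planted clique conjecture. Let $d\to\infty$ through odd values, with $K=d-1$ and $\gamma=(\ln d)^{-3}$. No polynomial-time learner succeeds with $n=o(d)$. This holds even when every domain is Gaussian apart from a constant feature, and the source covariances are given exactly.

*Proof.* We split the graph into three parts, which index the features, the sources and the target points. The covariance of source $k$ records the parities of the triangles through vertex $k$. Averaging over the sources in the clique cancels everything except a rank-one spike. The third part supplies target points with the same spike. Appendix E gives the full reduction. □

For these parameters, $O(\ln^{14}d)$ points suffice by Corollary 1. In polynomial time, $O(d\ln^7d)$ points suffice and $o(d)$ do not.

If the conjecture is assumed only for cliques of size $N^{1/2-a}$, with $0<a\le 0.1$, the same proof applies with $\gamma=d^{-2a}/\ln^2d$. The gap is then between $d^{8a+o(1)}$ and $d$.

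### 3.3 Statistical query learners

Adversarial training uses the target through averages of losses and gradients. The usual model for such methods is the oracle $\mathrm{VSTAT}(n)$ of [17]. Given a function $\varphi$ with values in $[0,1]$ and target mean $\mu$, it returns any number within

$$\max\left\{1/n,\ \sqrt{\mu(1-\mu)/n}\right\}$$

of $\mu$. This is the accuracy of $n$ fresh points. A learner must succeed for all valid answers, and its computation is otherwise unrestricted.

**Theorem 5.** Let $m$ be a power of two, $d=2m+1$ and $\gamma=1/800$. There is an explicit family of $K\le d^2$ sources on $\{-1,1\}^d$ with the following property. For $4\le n\le m/16$, any learner that succeeds using $\mathrm{VSTAT}(n)$ makes at least

$$\frac{2^{r^2/2}}{160\,n}-1\ \text{ queries},\qquad r=\left\lfloor\log_2\frac m{16n}\right\rfloor .$$

This holds even if the labeled target is promised to be exactly a mixture of the labeled sources.

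*Proof.* A point is the truth table of a quadratic polynomial over $\mathbb F_2$, and a source fixes one derivative of that polynomial. There are only polynomially many derivatives, but their mixtures include $d^{\Theta(\ln d)}$ nearly uncorrelated targets. The complete proof is in Appendix F. □

Polynomially many queries thus require $n\ge d^{1-o(1)}$. For fixed $a>0$ and $n\le d^{1-a}$, the learner needs $d^{\Omega(\ln d)}$ queries. This exponent has the right order. At constant $\gamma$, Algorithm 1 needs $d^{O(\ln d)}$ means of functions with bounded second moment. After truncation, each is one query with constant $n$.

## 4 Related works

**Discrepancy minimization.** Discrepancy and its spectral form for the squared loss come from [23], with further algorithms in [12]. Source weights are learned from discrepancies in [26], [31] and [14]. The analyses of [23], [26] and [31] pay for uniform convergence over the class on the target sample. We know of no earlier guarantee for this problem that is polylogarithmic in both $K$ and $d$ without a bound on $\|x\|$.

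**Limits of adaptation.** The mixture model for the target is that of [24]. In [6], unlabeled target data is shown to be useful, and needed in large amounts, for single-source classification. In [22], weights are learned from *labeled* target points at a rate of order $\sqrt{K/n}$. The statistical cost of not knowing which sources are relevant is studied in [11] and [20]. These limits are information-theoretic. Definition 2 applies the fat-shattering dimension [3] to sources, as [16] does for domain generalization.

**Minimum distance estimation.** The ingredients of our upper bounds are classical: the method of [32], Maurey's sampling argument [25] and matrix concentration [28]. The factor 3 is known to be optimal in total variation, for selection [8] and for mixtures [1]. Proposition 2 is the spectral analogue. The term $\ln K/\gamma^4$ is familiar from convex aggregation [29]. Quadratic forms are known from quantum learning [2] to shatter only $O(\ln d/\gamma^2)$ bounded matrices. Sums over tensor factors, which we use in Theorem 3, appear as extremal examples for matrix concentration in [5].

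**Computational sample complexity.** Large gaps between efficient and unrestricted sample sizes were built from cryptographic primitives in [13] and [27]. For sparse principal components the gap is quadratic in the sparsity [7]. In Theorem 4, the production of target points by rejection sampling and random rotation follows [10], and the triangle parities form the tensor of [18]. The new step is to use the slices of this tensor as sources, which makes the spike statistically visible from polylogarithmically many points.

Theorem 5 uses the correlation method of [17]. Its construction rests on the fact that the projector onto a stabilizer state is the average of its stabilizers [19], and its samples are inspired by classical shadows [21]. Quantum statistical query bounds for quadratic phase states appear in [4].

## 5 Conclusion

With $K$ known sources and a linear last layer in dimension $d$, about $\ln K\ln d$ unlabeled points determine good source weights. Efficient learners need about $d$, under the planted clique conjecture or in the statistical query model. The estimation difficulty noted in [26] can therefore be bypassed statistically, but in the worst case it returns as a computational one.

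Our hard problems contain sources with conflicting labels, and some conflict is unavoidable. If one hypothesis fits every domain, minimizing the largest source risk gives a bound like (3) for all $\alpha$ at once, with no target data.

Three questions remain open. One is the factor $\ln\Lambda$ between Corollary 1 and Theorem 3. Another is whether Theorem 4 holds at constant $\gamma$. The last is the value of $\mathrm{fat}(\gamma)$ when the adversary also trains the feature extractor.

## References

[1] Aamand, A., Aliakbarpour, M., Chen, J.Y., Silwal, S.: How fast can you find a good hypothesis? arXiv preprint (2025)

[2] Aaronson, S.: The learnability of quantum states. Proceedings of the Royal Society A **463** (2007)

[3] Alon, N., Ben-David, S., Cesa-Bianchi, N., Haussler, D.: Scale-sensitive dimensions, uniform convergence, and learnability. Journal of the ACM **44** (1997)

[4] Arunachalam, S., Havlíček, V., Schatzki, L.: On the role of entanglement and statistics in learning. In: NeurIPS (2023)

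[5] Bandeira, A.S., Boedihardjo, M.T., van Handel, R.: Matrix concentration inequalities and free probability. Inventiones Mathematicae **234** (2023)

[6] Ben-David, S., Urner, R.: On the hardness of domain adaptation and the utility of unlabeled target samples. In: ALT (2012)

[7] Berthet, Q., Rigollet, P.: Complexity theoretic lower bounds for sparse principal component detection. In: COLT (2013)

[8] Bousquet, O., Kane, D., Moran, S.: The optimal approximation factor in density estimation. In: COLT (2019)

[9] Brennan, M., Bresler, G.: Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness. In: COLT (2019)

[10] Brennan, M., Bresler, G., Huleihel, W.: Reducibility and computational lower bounds for problems with planted sparse structure. In: COLT (2018)

[11] Chakraborty, A., Maity, S.: The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471 (2026)

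[12] Cortes, C., Mohri, M.: Domain adaptation and sample bias correction theory and algorithm for regression. Theoretical Computer Science **519** (2014)

[13] Decatur, S.E., Goldreich, O., Ron, D.: Computational sample complexity. SIAM Journal on Computing **29** (1999)

[14] Deng, Y., Kuzborskij, I., Mahdavi, M.: Mixture weight estimation and model prediction in multi-source multi-target domain adaptation. arXiv:2309.10736 (2023)

[15] Diaconis, P., Freedman, D.: A dozen de Finetti-style results in search of a theory. Annales de l'IHP Probabilités et Statistiques **23** (1987)

[16] Dwork, C., Hu, L., Shao, H.: How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv preprint (2025)

[17] Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., Xiao, Y.: Statistical algorithms and a lower bound for detecting planted cliques. Journal of the ACM **64** (2017)

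[18] Frieze, A., Kannan, R.: A new approach to the planted clique problem. In: FSTTCS (2008)

[19] Gottesman, D.: Stabilizer codes and quantum error correction. PhD thesis, Caltech (1997)

[20] Hanneke, S., Xu, M.: When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774 (2026)

[21] Huang, H.Y., Kueng, R., Preskill, J.: Predicting many properties of a quantum system from very few measurements. Nature Physics **16** (2020)

[22] Mansour, Y., Mohri, M., Ro, J., Suresh, A.T., Wu, K.: A theory of multiple-source adaptation with limited target labeled data. In: AISTATS (2021)

[23] Mansour, Y., Mohri, M., Rostamizadeh, A.: Domain adaptation: Learning bounds and algorithms. In: COLT (2009)

[24] Mansour, Y., Mohri, M., Rostamizadeh, A.: Domain adaptation with multiple sources. In: NeurIPS (2008)

[25] Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle (1980–1981)

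[26] Richard, G., de Mathelin, A., Hébrail, G., Mougeot, M., Vayatis, N.: Unsupervised multi-source domain adaptation for regression. In: ECML PKDD (2020)

[27] Servedio, R.A.: Computational sample complexity and attribute-efficient learning. Journal of Computer and System Sciences **60** (2000)

[28] Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics **12** (2012)

[29] Tsybakov, A.B.: Optimal rates of aggregation. In: COLT (2003)

[30] Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)

[31] Wen, J., Greiner, R., Schuurmans, D.: Domain aggregation networks for multi-source domain adaptation. In: ICML (2020)

[32] Yatracos, Y.G.: Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics **13** (1985)

## A Proofs of Proposition 1 and Theorem 1

**Proposition 1.** Form $b=\lceil8\ln(|W|/\delta)\rceil$ blocks of $\lceil4\sigma^2/\gamma^2\rceil$ points, and let $\hat\epsilon_t(h,h')$ be a median of the block means. By Chebyshev's inequality, a block mean errs by more than $\gamma$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-b/8}\le\delta/|W|$.

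Suppose all estimates are within $\gamma$. Then $\hat D\le D_h+\gamma$ everywhere. If $\beta$ minimizes $D_h$, the triangle inequality and Definition 1 give

$$D_h(\alpha)\le D_h^*+HDisc(p_\alpha,p_\beta;h)\le D_h^*+\hat D(\alpha)+\hat D(\beta)+\gamma\le\hat D(\alpha)+2D_h^*+2\gamma .$$

A minimizer of $\hat D$ has $\hat D(\hat\alpha)\le\hat D(\beta)\le D_h^*+\gamma$, so it is $3\gamma$-good. □

**Theorem 1, upper bound.** We use the covering theorem of [3]: a set of vectors in $[0,1]^K$ has an $\ell_\infty$ cover of radius $\rho$, made of its own elements, whose log-size is at most $C(1+\mathrm{fat}(c\rho))\ln^2(2K/\rho)$. Apply it to the vectors $(\epsilon_k(h,h'))_k$ with $\rho=\gamma/6$. Since $\|\alpha-\beta\|_1\le2$, the corresponding hypotheses form a $\gamma/3$-witness set. Proposition 1 concludes.

**Theorem 1, lower bound.** Let $\beta,\beta'$ be supported on a $3\gamma$-shattered set. Choose $h^+$ and $h^-$ realizing the signs of $\beta-\beta'$ and the opposite signs. Then

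$$2\,HDisc(p_\beta,p_{\beta'};h)\ge\sum_k(\beta_k-\beta'_k)\big(\epsilon_k(h,h^+)-\epsilon_k(h,h^-)\big)\ge6\gamma\|\beta-\beta'\|_1 .$$

Form $P=\lfloor\mathrm{fat}(3\gamma)/2\rfloor$ disjoint pairs of shattered sources. We may assume $P\ge1$. Pick one source uniformly from each pair, let $\beta$ be uniform on these, and take $p_t=p_\beta$, so that $D_h^*=0$. A target point is obtained by drawing a pair and then a point of its chosen source.

Suppose $n\le P/2$, and obtain $\beta'$ by switching the choice in every pair that was never drawn. Then $(\beta,\hat\alpha)$ and $(\beta',\hat\alpha)$ have the same law, and $\|\beta-\beta'\|_1\ge1$. The mixture $p_{\hat\alpha}$ cannot be within $\gamma$ of both $p_\beta$ and $p_{\beta'}$. The average success probability is therefore at most $1/2$. □

## B Proofs of Theorem 2, Inequality (3) and Proposition 3

**Theorem 2.** Regularity gives $0\preceq M_k\preceq6I$, and we may take $\sigma^2=16\cdot36$. Draw $k_1,\dots,k_s$ independently from $\alpha$. The matrix Hoeffding inequality [28] gives

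$$\mathbb P\Big(\Big\|\frac1s\sum_jM_{k_j}-M_\alpha\Big\|\ge\rho\Big)\le2d\,e^{-s\rho^2/288}.$$

For $\rho=\gamma/60$ this is below 1, provided the constant in Algorithm 1 is large enough. So each $\alpha$ has an $\alpha'\in\Delta_s$ with $HDisc(p_\alpha,p_{\alpha'};h)\le4\rho$.

Given $\alpha,\beta$, let $h'$ be the hypothesis stored for $\alpha',\beta'$. Then

$$\begin{aligned}HDisc(p_\alpha,p_\beta;h)&\le|\epsilon_{\alpha'}(h,h')-\epsilon_{\beta'}(h,h')|+8\rho+\gamma/15\\&\le|\epsilon_\alpha(h,h')-\epsilon_\beta(h,h')|+16\rho+\gamma/15 .\end{aligned}$$

Hence $W$ is a $\gamma/3$-witness set with $|W|\le K^{2s}$, and Proposition 1 gives the sample bound. Each element of $W$ comes from maximizing and minimizing a quadratic function over a ball. These are trust-region problems, solvable to the required accuracy in polynomial time. □

**Inequality (3).** Let $h_0$ attain $\eta_\alpha$. Then $\epsilon_\alpha(h_\alpha,h_0)\le2R_\alpha(h_\alpha)+2R_\alpha(h_0)\le4R_\alpha(h_0)$. By (2),

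$$\epsilon_t(h_\alpha,f_t)\le2\epsilon_t(h_\alpha,h_0)+2\epsilon_t(h_0,f_t)\le8R_\alpha(h_0)+8D(\alpha)+2\epsilon_t(h_0,f_t).\qquad\square$$

**Proposition 3.** Put $\rho=\gamma/16$ and $\Theta=36d/\rho$. Let $\hat M$ be the sample mean of $xx^\top1\{\|x\|^2\le\Theta\}$. By Cauchy–Schwarz, $\mathbb E[\|x\|^2xx^\top]\preceq36d\,I$, so the bias has norm at most $36d/\Theta=\rho$. The matrix Bernstein inequality [28] gives

$$\mathbb P(\|\hat M-\mathbb E\hat M\|\ge\rho)\le2d\,e^{-n\rho^2/(96d)} .$$

Minimize the convex function $\|\hat M-M_\alpha\|$ to accuracy $\rho$. With probability at least $9/10$, this gives $D(\hat\alpha)\le D^*+5\rho$. Computing $h_{\hat\alpha}$ is also a convex problem, and (3) applies. □

## C Two tools for the lower bounds

**Two groups of sources.** Let $\gamma\le1/800$ and $\tau=800\gamma$. Let $q_0,q_1,\dots,q_N,q_t$ be symmetric regular distributions on $\mathbb R^m$. Assume their second moments are $I,\ I+B_1,\dots,I+B_N,\ I+B_t$, all at most $2I$.

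For a distribution $q$ and a sign $y$, let $q^y$ be the law of $(1,x^+,x^-)\in\mathbb R^{2m+1}$, where $x^y\sim q$ and $x^{-y}\sim q_0$ are independent. The sources are the $2N$ distributions $q_k^{\pm}$, $k\ge1$, with constant labels $\pm1$. The target is $q_t^y$ with constant label $y$.

**Lemma 1.** Assume that

- (a) $\|B_t-\sum_k\beta_kB_k\|\le\gamma/4$ for some probability vector $\beta$;
- (b) some unit vector $\psi$ has $\psi^\top B_t\psi\ge\tau-\gamma$ and $\psi^\top B_k\psi\le\tau$ for $k=1,\dots,N$.

Then the problem is $\gamma$-adaptable for both values of $y$. A successful learner with $n$ points yields a rule that guesses $y$ from $n+1$ points with probability at least $0.72$.

*Proof.* For a unit vector $(u_0,u_+,u_-)$, independence and symmetry bound the fourth moment by

$$u_0^4+36\|u_+\|^4+36\|u_-\|^4+12u_0^2(\|u_+\|^2+\|u_-\|^2)+24\|u_+\|^2\|u_-\|^2\le36 .$$

So all domains are regular. Their second moments are block diagonal, and (a) gives $D^*\le\gamma/4$.

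Suppose $\alpha$ puts mass $b$ on the sources labeled $-y$. Testing with $\psi$ in block $y$ gives $D(\alpha)\ge\tau-\gamma-(1-b)\tau=b\tau-\gamma$. Thus $D(\alpha)\le\gamma$ forces $b\le1/400$. The hypothesis equal to $y$ times the constant feature then shows that $\eta_\alpha\le4b\le1/100$.

Finally, guess $+1$ if $\hat h(x_{n+1})>0$ and $-1$ otherwise. A wrong guess means a squared error of at least 1. So the guess is right with probability at least $0.9\cdot0.8$. □

Repeating sources and appending zero coordinates preserves these conclusions, so $K$ and $d$ may be increased freely.

**Second moments.** Let $\mathcal L$ be the density, with respect to a law $P_0$, of a distribution drawn from a prior. Let $\mathcal L'$ be an independent copy. By Cauchy–Schwarz, the averaged law of $n$ points is within total variation

$$\tfrac12\sqrt{\mathbb E\,(\mathbb E_0\mathcal L\mathcal L')^n-1} \tag{4}$$

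of $P_0^{\otimes n}$. If $P_0=\mathcal N(0,I)$ and the two distributions are $\mathcal N(0,I+A)$ and $\mathcal N(0,I+A')$ with $\|A\|,\|A'\|<1$, a Gaussian integral gives

$$\mathbb E_0\mathcal L\mathcal L'=\det(I-AA')^{-1/2}. \tag{5}$$

## D Proofs of Theorem 3 and Proposition 2

**Parameters for Theorem 3.** Here $\tau=800\gamma\le1/2$. Put

$$J=\Big\lfloor\frac1{4\tau^2}\Big\rfloor,\quad\lambda=\tau\sqrt J,\quad V=\lceil\Lambda^4\rceil,\quad P=\Big\lfloor\frac{\ln d}{2\ln V}\Big\rfloor,\quad S=\Big\lfloor\frac{\ln K}{2\ln V}\Big\rfloor,\quad Z=PJS .$$

Then $\lambda\le1/2$ and $J\ge1$. Also $P,S\ge1$ because $V^2\le\Lambda^9$, and $Z\le\Lambda^2/100\le\sqrt V/100$.

**Sources.** Let $E$ be a Euclidean space with orthonormal basis $e_0$ and $e_{j,s,v}$, for $j\in[J]$, $s\in[S]$, $v\in[V]$. For $j\in[J]$ and a word $a\in[V]^S$, define

$$c_{j,a}=S^{-1/2}\sum_se_{j,s,a_s},\qquad A(c)=e_0c^\top+ce_0^\top .$$

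Take $\mathbb R^m=E^{\otimes P}$. For $i\in[P]$, let $q_{i,j,a}$ be the law of $\xi\otimes g$. Here $\xi\sim\mathcal N(0,I+\lambda A(c_{j,a}))$ occupies factor $i$, and $g$ is an independent standard Gaussian vector in the tensor product of the other factors. Define $q_0$ in the same way, with $i$ uniform and $\lambda=0$.

The matrix $B_{i,j,a}$ acts as $\lambda A(c_{j,a})$ on factor $i$ and as the identity on the others. A unit linear form in $\xi\otimes g$ can be written $\xi^\top Ug$ with $\|U\|_F=1$. Its fourth moment is

$$3\,\mathbb E\|U^\top\xi\|^4\le9\,(\mathbb E\|U^\top\xi\|^2)^2\le36 .$$

The construction fits the given sizes, since $2PJV^S\le V^{2S}\le K$ and $2m+1\le(6JSV)^P\le V^{2P}\le d$.

**Target.** Draw independent uniform words $a_{ij}$, and let $q_t$ be the average of the $PJ$ distributions $q_{i,j,a_{ij}}$. Condition (a) holds with no error. Put

$$u_i=J^{-1/2}\sum_jc_{j,a_{ij}},\qquad\psi=\bigotimes_i\frac{e_0+u_i}{\sqrt2}.$$

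Then $\psi^\top B_{i,j,a}\psi=\lambda\langle c_{j,a},u_i\rangle=\tau\langle c_{j,a},c_{j,a_{ij}}\rangle\le\tau$, with equality for $a=a_{ij}$. This is condition (b).

**Indistinguishability.** Revealing $(i,\xi,g)$ for each point can only help the learner. For $c,c'\perp e_0$ we have $A(c)A(c')=\langle c,c'\rangle e_0e_0^\top+cc'^\top$. For two of our vectors, (5) is therefore

$$(1-\lambda^2\langle c,c'\rangle)^{-1}\le1+2\lambda^2\langle c,c'\rangle .$$

Vectors with different $j$ are orthogonal. So, for two independent choices of words,

$$\mathbb E_0\mathcal L\mathcal L'\le1+\frac{2\lambda^2}{PJ^2}\sum_{i,j}\langle c_{j,a_{ij}},c_{j,a'_{ij}}\rangle=1+\frac{2\tau^2Y}Z,$$

where $Y\sim\mathrm{Bin}(Z,1/V)$ counts the agreeing letters. If $n+1\le Z\ln V/(4\tau^2)$, then

$$\mathbb E(\mathbb E_0\mathcal L\mathcal L')^{n+1}\le\mathbb E\,V^{Y/2}\le(1+V^{-1/2})^Z\le e^{0.01}.$$

By (4), for either $y$ the law of $n+1$ points is within $0.06$ of a law that does not depend on $y$. A uniform $y$ is then guessed with probability at most $0.56$, which contradicts Lemma 1.

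Hence $n+1>Z\ln V/(4\tau^2)>2$. The theorem follows from $Z\ge\ln K\ln d/(128\tau^2\ln^2V)$. □

**Proposition 2.** Split the coordinates into $K$ blocks of size $m=\lfloor d/K\rfloor$, with projections $\Pi_k$, and set any remaining coordinates to zero. Source $k$ is $\mathcal N(0,I+(2\Pi_k-I)/4)$. For a given $k$, the target is $\mathcal N(0,I+vv^\top/2)$, where $v$ has independent entries $\pm m^{-1/2}$ in block $k$ and is zero elsewhere.

Then $D^*\le\|M_t-M_k\|=1/4$. Testing with $v$ gives $D(\alpha)\ge(3-2\alpha_k)/4$. The required guarantee therefore forces $\hat\alpha_k\ge a/4$.

On data from $\mathcal N(0,I)$, some $k$ has $\mathbb E\hat\alpha_k\le1/K$, and so $\mathbb P(\hat\alpha_k\ge a/4)\le1/2$. Fix this $k$, and put $\rho=\langle v,v'\rangle$, an average of $m$ fair signs. For $n\le m/2$, (5) gives

$$\mathbb E(\mathbb E_0\mathcal L\mathcal L')^n=\mathbb E(1-\rho^2/4)^{-n/2}\le\mathbb Ee^{n\rho^2/4}\le\Big(1-\frac n{2m}\Big)^{-1/2}<1.16 .$$

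By (4), the average success probability is at most $0.7$. □

## E Proof of Theorem 4

Write $d=2m+1$. Let $\kappa$ be an integer with $m^{0.4}\le\kappa\le\sqrt m$, and suppose $\gamma=O(\kappa^2/(m\ln^2m))$. We turn a successful learner with $n=o(m)$ into a test for a clique of size $3\kappa$ on $3m$ vertices. The theorem is the case $\kappa=\lfloor\sqrt{m/\ln m}\rfloor$. Put

$$\tau=800\gamma,\qquad\theta=\frac\tau{1.001},\qquad b=\frac\theta\kappa,\qquad\mu=\frac{\sqrt{\theta m}}\kappa=O\Big(\frac1{\ln m}\Big).$$

Split the vertices into fixed parts $V_1,V_2,V_3$ of size $m$. Code edges by $+1$ and non-edges by $-1$. In the planted case, let $U,S,T$ be the intersections of the clique with the three parts. With probability $1-o(1)$, each has size $(1+o(1))\kappa$. We condition on such sets.

**Sources.** Let $A$ be the signed adjacency matrix of $V_1$, with zero diagonal. For $k\in V_2$, let $a_k\in\{\pm1\}^{V_1}$ list the edges from $k$. Define

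$$B_k=b\,\mathrm{diag}(a_k)\,A\,\mathrm{diag}(a_k),\qquad q_k=\mathcal N(0,I+B_k),\qquad q_0=\mathcal N(0,I).$$

We use the following fact [30]. A symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, centered and bounded by $t$ has norm $O(t\sqrt m)$ with probability $1-o(1)$. In both cases it gives $\|B_k\|=b\|A\|=O(b\sqrt m)=o(1)$. The test rejects in the unlikely event that $b\|A\|>1$.

In the planted case, the average $\bar B$ of the $B_k$ over $k\in S$ has entries $bA_{ij}\Gamma_{ij}$, where

$$\Gamma_{ij}=\frac1{|S|}\sum_{k\in S}a_{ki}a_{kj}.$$

For distinct $i,j\in U$ we have $A_{ij}\Gamma_{ij}=1$. For all other distinct $i,j$, the number $\Gamma_{ij}$ is an average of $|S|$ independent fair signs. By Hoeffding's inequality, these averages are all at most $\sqrt{6\ln m/|S|}$ in absolute value with probability $1-o(1)$. The corresponding $A_{ij}$ are fair signs independent of $\Gamma$. The fact above gives

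$$\|\bar B-b\,1_U1_U^\top\|\le b\Big(1+O\big(\sqrt{m\ln m/\kappa}\big)\Big)=o(b\kappa)=o(\theta). \tag{6}$$

**Target points.** Let $\phi$ be the standard normal density and $\phi_\mu(x)=\phi(x-\mu)$. In the $V_3\times V_1$ sign matrix, independently replace each $+1$ by a draw from $\phi_\mu$, and each $-1$ by a draw from the density proportional to $(2\phi-\phi_\mu)_+$. The latter is sampled by rejection from $\phi$, with acceptance probability at least $1/2$. Stopping after $m$ trials adds an exponentially small error.

A fair sign is sent to a law whose total variation distance from $\phi$ is at most

$$\int(\phi_\mu-2\phi)_+\le\mathbb P\big(\mathcal N(\mu,1)>\ln2/\mu\big)=e^{-\Omega(\ln^2m)} .$$

Up to total variation $o(1)$, the resulting matrix $Y$ is thus a standard Gaussian matrix $G$ in the null case, and $G+\mu1_T1_U^\top$ in the planted case. It uses different edges from the sources, so it is independent of them given the clique.

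Let $O$ consist of the first $n+1$ rows of a Haar orthogonal matrix, and put $X=OY$. The matrix $OG$ is standard Gaussian and independent of $O$. By [15], the first $n+1=o(m)$ coordinates of a uniform unit vector in $\mathbb R^m$ are within total variation $o(1)$ of $\mathcal N(0,I/m)$. We apply this to $O1_T/\sqrt{|T|}$. Up to total variation $o(1)$, the rows of $X$ are then independent, with law $q_0$ in the null case. In the planted case their law is

$$q_t=\mathcal N(0,I+B_t),\qquad B_t=\frac{\mu^2|T|}m\,1_U1_U^\top=(1+o(1))\,b\,1_U1_U^\top . \tag{7}$$

**The planted problem is adaptable.** Equations (6) and (7) give condition (a) for large $m$. Take $\psi=1_U/\sqrt{|U|}$. The entries of $B_k$ are bounded by $b$, so $\psi^\top B_k\psi\le b|U|=(1+o(1))\theta$. Also $\psi^\top B_t\psi=(1+o(1))\theta$. Since $\tau=1.001\,\theta$ and $\tau-\gamma<0.9998\,\theta$, condition (b) holds for large $m$.

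**The test.** Build the $2m$ sources of Lemma 1 and draw a uniform sign $y$. Form $n+1$ points by placing the rows of $X$ in block $y$ and fresh standard Gaussian vectors in the other block. Run the guessing rule of Lemma 1, and accept if it returns $y$.

In the planted case the test accepts with probability at least $0.72-o(1)$. In the null case the learner's input and the extra point are independent of $y$ up to total variation $o(1)$, so it accepts with probability at most $1/2+o(1)$. This contradicts the conjecture. □

## F Proof of Theorem 5

**Construction.** Let $m=2^\nu$, and index the coordinates of $\mathbb R^m$ by $u\in\mathbb F_2^\nu$. Let $\mathcal Q$ be the space of polynomial functions $\mathbb F_2^\nu\to\mathbb F_2$ of degree at most two. For $G\in\mathcal Q$, put

$$x(G)=\big((-1)^{G(u)}\big)_u,\qquad\partial_zG(u)=G(u+z)+G(u).$$

Fix $z\ne0$ and choose a basis that starts with $z$. Then $\partial_zG$ is the coefficient of the first variable in $G$. For uniform $G$, it is uniform over the $m$ affine functions $\ell$ that are invariant under translation by $z$.

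Let $q_0$ be the law of $x(G)$ for uniform $G$. Let $q_{z,\ell}$ be the same law conditioned on $\partial_zG=\ell$. This gives $N=m(m-1)$ distributions, so $2N\le d^2$.

Under $q_{z,\ell}$, the polynomial $G$ is a fixed polynomial plus a uniform quadratic on the quotient $\mathbb F_2^\nu/\{0,z\}$. The values of a uniform quadratic are 4-wise independent. Indeed, among any four points, a product of two affine functions can be made equal to 1 at one of them and 0 at the other three. The second moment is therefore $I+B_{z,\ell}$, where $B_{z,\ell}$ is the symmetric signed permutation matrix with entry $(-1)^{\ell(u)}$ at $(u,u+z)$. Fourth moments of unit linear forms are at most $3\cdot2^2$. The same argument applies to $q_0$, which has second moment $I$. All these laws are symmetric because the constant term is uniform.

For $F\in\mathcal Q$, let $q_F$ be the average of $q_{z,\partial_zF}$ over $z\ne0$. With $\psi=x(F)/\sqrt m$, we have $\psi^\top B_{z,\ell}\psi\le1$, with equality when $\ell=\partial_zF$. So Lemma 1 applies to $q_t=q_F$ with $\tau=1$.

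**Correlations.** The density of $q_F$ with respect to $q_0$ is

$$\mathcal L_F(G)=\frac m{m-1}\sum_{z\ne0}1\{\partial_z(G+F)=0\}.$$

Put $P=F+F'$. Let $\omega(z,z')=\partial_z\partial_{z'}P$ be its alternating bilinear form, and $j$ the dimension of the radical of $\omega$. Let $\iota=|\{z:\partial_zP=0\}|$, so that $1\le\iota\le2^j$.

For uniform $G$ and nonzero $z,z'$, consider the event $\{\partial_zG=0,\ \partial_{z'}G=\partial_{z'}P\}$.

- If $z=z'$, its probability is $1\{\partial_zP=0\}/m$.
- If $z\ne z'$, use a basis that starts with $z,z'$. Write $G=gu_1u_2+u_1\ell_1+u_2\ell_2+G_0$, where $\ell_1,\ell_2,G_0$ do not involve $u_1,u_2$. The triple $(g,\ell_1,\ell_2)$ is uniform over $m^2/2$ values. The event fixes this triple, and is possible exactly when $\omega(z,z')=0$. Its probability is $(1+(-1)^{\omega(z,z')})/m^2$.

The sum of $(-1)^{\omega(z,z')}$ over all pairs is $m2^j$. The $3m-2$ pairs with $z=0$, $z'=0$ or $z=z'$ each contribute 1. It follows that

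$$\chi(F,F'):=\mathbb E_0\mathcal L_F\mathcal L_{F'}-1=\frac{m(\iota+2^j-5)+3}{(m-1)^2},\qquad|\chi(F,F')|\le\frac{4\cdot2^j}m,$$

where the inequality uses $m\ge64$.

For uniform $F'$, the form $\omega$ is uniform among alternating forms. There are at most $4\cdot2^{i(\nu-i)}$ subspaces of dimension $i$. Each lies in the radical with probability $2^{-i(\nu-i)-i(i-1)/2}$. Taking $i=r+1$ gives

$$\mathbb P(j>r)\le\pi:=4\cdot2^{-r^2/2}.$$

Since $4\cdot2^r/m\le1/(4n)$ and $|\chi|\le4$, every $\mathcal S\subset\mathcal Q$ satisfies

$$\sum_{F,F'\in\mathcal S}|\chi(F,F')|\le\frac{|\mathcal S|^2}{4n}+4\pi|\mathcal S||\mathcal Q|. \tag{8}$$

**One query.** Let $p_0=q_0^+=q_0^-$, and fix $y$. For a query $\varphi$, let $\mu_0$ and $v_0$ be its mean and variance under $p_0$. Let $\mu_F=\mu_0+\delta_F$ be its mean under $q_F^y$. Say that $\varphi$ *detects* $F$ if $\mu_0$ is not a valid answer for this target.

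In that case $|\delta_F|>1/n$ and $n\delta_F^2>\mu_F(1-\mu_F)$. Hence

$$v_0\le\mu_0(1-\mu_0)\le\mu_F(1-\mu_F)+|\delta_F|<2n\delta_F^2 .$$

Also $v_0>0$, since otherwise $\delta_F=0$. Let $\mathcal S$ be the set of detected $F$, and suppose it is nonempty. We have $\delta_F=\mathbb E_0[(\varphi-\mu_0)(\mathcal L_F-1)]$, so Cauchy–Schwarz gives

$$\frac{|\mathcal S|^2v_0}{2n}\le\Big(\sum_{F\in\mathcal S}|\delta_F|\Big)^2\le v_0\sum_{F,F'\in\mathcal S}|\chi(F,F')| .$$

Together with (8), this yields $|\mathcal S|/|\mathcal Q|\le16n\pi$.

**Many queries.** Draw $(y,F)$ uniformly. Let the oracle answer $\mu_0$ whenever this is valid, and the true mean otherwise. Fix the learner's random seed and run it with the answers $\mu_0$. This produces at most $T$ queries and a predictor $\hat h$, none of which depends on $(y,F)$. Add the query $\varphi=1\{\hat h>0\}$.

Except with probability $16n\pi(T+1)$, none of these queries detects $F$. The run is then the true one, and the means of $\varphi$ under the target and under $p_0$ differ by at most $1/4$, because $n\ge4$.

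A target risk of at most $1/5$ requires the target mean of $\varphi$ to be at least $4/5$ when $y=+1$, and at most $1/5$ when $y=-1$. Its mean under $p_0$ must then be above $1/2$ in the first case and below $1/2$ in the second. Only one of these can hold. Therefore

$$\frac9{10}\le\frac12+16n\pi(T+1),$$

which gives $T+1\ge2^{r^2/2}/(160n)$. □
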